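# From Pitman Power to Exact Intermediate Slopes in Goodness of Fit Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing a simple hypothesis against an arbitrary family of alternatives when the error probabilities tend to zero. We show that $n$ observations give error exponents at least as large as those of $k=n^2/(m(m-1))$ independent copies of the limit of any statistic of $m=o(n)$ observations. The statistic must keep its limiting power within Hellinger distance $\eta$ of the alternatives, after these are shrunk by a fraction $\varepsilon$ towards the hypothesis, and $k$ must be $o(\varepsilon^2\eta^2n)$. Under these conditions the intermediate slope predicted by Pitman theory is attained by some test, with no loss in the constant. No large deviation theorem for the statistic is needed. The tests come from a minimax argument. We then find the exact trade-off between the two error exponents, in the zone between the Pitman and Neyman–Pearson scales, for multinomial hypotheses without very small cells and for Sobolev alternatives of smoothness above $1/2$. For composite hypotheses the principle holds for the second kind of error and can fail for the first.

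**Keywords.** Intermediate efficiency, Pitman efficiency, asymptotic slope, chi-square statistic, minimax testing, exchangeability.

**MSC (2020):** 62G10, 62G20, 60F10, 60G09

## 1. Introduction

A standard way to test whether $n$ independent observations follow a given distribution is to group them into $N$ cells. The counts $n_i$ are compared with their expectations $np_i$ by means of the chi-square or the log-likelihood ratio statistic,
$$\chi^2_N=\sum_{i=1}^N\frac{(n_i-np_i)^2}{np_i},\qquad \Lambda_N=2\sum_{i=1}^N n_i\log\frac{n_i}{np_i}.$$
In Pitman's comparison of such tests both error probabilities stay fixed, and a limit theorem for the statistic is enough. In the intermediate approach of Kallenberg (1983) and Inglot (1999) one error probability tends to zero, and tests are compared through its negative logarithm, the slope. Slopes are usually derived from large deviation theorems, one class of statistics at a time. Mirakhmedov (2022) notes that progress in the subject depends on such theorems.

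Suppose that the cells are equiprobable, $\lambda=n/N$, and the alternatives lie at $L_2$-distance $\delta$ from the hypothesis. The normal approximation to $\chi^2_N$ predicts the slope
$$n\lambda\delta^4/4. \tag{1.1}$$
Continuing Quine and Robinson (1985) and Ivchenko and Mirakhmedov (1995), Mirakhmedov (2016) showed that $\chi^2_N$ has this slope for alternatives close to Pitman's. For certain more distant alternatives its slope is of smaller order, because one overfilled cell is enough to cause rejection. The statistic $\Lambda_N$ does not have this defect, but it loses a constant factor when $\lambda$ has a finite positive limit. So the Pitman power of a statistic does not determine its own slope. The question remains whether the predicted slope is really unavailable, or only missed by that statistic.

For equiprobable cells, Gupta and Price (2022) attained (1.1) with a Huber modification of $\chi^2_N$, assuming $\lambda\delta^2\to0$ and $N\ge C\log n$. They suggested that in other problems too one might optimize the Gaussian approximation first and correct the tails afterwards. Huang and Meyn (2013) found the optimal exponents for fixed $\delta$ and $n=o(N)$. Ermakov (2008) studied small error probabilities in Gaussian white noise. Diakonikolas et al. (2018), Kim (2026) and Zhang (2026) determined the dependence of the sample size on the errors in particular models, up to constant factors. The last of these papers covers every multinomial hypothesis, a problem for which Dang et al. (2023) optimized additive statistics numerically.

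Here we answer the question for every simple hypothesis and every statistic whose Pitman power is stable under small perturbations of the alternative. In the zone (2.3) below, some test attains the predicted slope. The proof does not examine the tails of the statistic. It shows that an obstacle to testing with $n$ observations produces an obstacle with $m$ observations, in which both relative entropies are multiplied by about $m(m-1)/n^2$. Taking $m=2$ reduces the construction of efficient tests to computing the mean and variance of a kernel. In this way we obtain exact slopes for non-uniform multinomial hypotheses and for Sobolev classes of densities.

Section 2 states the results and Section 3 proves them. Standard facts are listed in the Appendix. Limits are taken as $n\to\infty$, $a_n\ll b_n$ means $a_n=o(b_n)$, and $C$ denotes constants that may change from line to line.

## 2. The results

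The observations take values in a standard Borel space, and all distributions have densities with respect to a $\sigma$-finite measure. We write $f^m$ for the product density, $K(\cdot\|\cdot)$ for relative entropy, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

We test a density $p$ against a nonempty family $\mathcal Q$ of densities. The index $0$ refers to $p$. For a possibly randomized test $\varphi$ based on $n$ observations, put
$$\alpha=E_0\varphi,\qquad \beta=\sup_{q\in\mathcal Q}E_q(1-\varphi).$$
The sample space, $p$, $\mathcal Q$ and the quantities $m,T,\varepsilon,\eta$ below may all depend on $n$.

**Definition 2.1.** A sequence $D\to\infty$ is an *attainable slope* if for every fixed $u\in(0,1)$ there are tests with
$$-\log\alpha\ge(u^2+o(1))D,\qquad -\log\beta\ge((1-u)^2+o(1))D.$$
It is the *exact slope* if, in addition, all tests with $\alpha$ and $\beta$ bounded away from 1 satisfy
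$$\sqrt{-\log\alpha}+\sqrt{-\log\beta}\le(1+o(1))\sqrt D. \tag{2.1}$$

These are the error exponents for testing $N(0,1)$ against $N(\sqrt{2D},1)$. Letting $u\to1$ slowly gives tests with $\alpha$-slope at least $(1+o(1))D$ and power tending to one. Letting $u\to0$ gives the same for the $\beta$-slope.

For $0<\varepsilon\le1/2$ and $\eta>0$ define the family of densities
$$\mathcal Q(\varepsilon,\eta)=\{g:\ H(g,(1-\varepsilon)q+\varepsilon p)\le\eta\ \text{ for some }q\in\mathcal Q\}. \tag{2.2}$$
Let $T$ be a statistic of $m$ observations, and put $k=n^2/(m(m-1))$.

**Theorem 2.1.** Let
$$2\le m=o(n),\qquad k=o(\varepsilon^2\eta^2n). \tag{2.3}$$
Suppose that there are fixed random variables $\zeta_0,\zeta_1$ such that, for almost every real $y$,
$$\limsup P_0\{T>y\}\le P\{\zeta_0>y\}, \tag{2.4}$$
$$\limsup\sup_{g\in\mathcal Q(\varepsilon,\eta)}P_g\{T<y\}\le P\{\zeta_1<y\}. \tag{2.5}$$
Put
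$$I_0(x)=\sup_{t>0}\big(tx-\log Ee^{t\zeta_0}\big),\qquad I_1(x)=\sup_{t>0}\big(-tx-\log Ee^{-t\zeta_1}\big).$$
If $x,a,b$ are fixed, $0<a<I_0(x)$ and $0<b<I_1(x)$, then for all large $n$ there is a test with
$$\alpha\le e^{-ka},\qquad\beta\le e^{-kb}.$$
In particular, if $\zeta_0\sim N(0,1)$ and $\zeta_1\sim N(d,1)$ with $d>0$, then $kd^2/2$ is an attainable slope.

By Cramér's theorem, $kI_0$ and $kI_1$ are the exponents for the mean of $k$ independent copies of the limit variables. Splitting the sample into blocks supplies only $n/m$ copies.

The next theorem needs no limit law and allows $m=2$.

**Theorem 2.2.** Let $2\le m=o(n)$. Suppose that $E_0T=0$, $E_0T^2\le1$, $E_gT\ge0$ for every density $g$, and $E_gT\ge d$ for all $g\in\mathcal Q(\varepsilon,\eta)$, where $d=d_n>0$. If
$$d\,\|T\|_\infty\to0,\qquad 1\ll kd^2\ll\varepsilon^2\eta^2n,$$
then $kd^2/2$ is an attainable slope.

Both theorems follow from a finite-sample result.

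**Theorem 2.3.** Let $2\le m\le n/2$, $A,B>0$, and
$$\kappa=\frac{m(m-1)}{(n-m+1)(n-m+2)}.$$
Suppose that no test based on $n$ observations has $\alpha\le e^{-A}$ and $\beta\le e^{-B}$. Then there are a law $R$ of $m$ observations and a random density $g$, with mixture $M=Eg^m$, such that
$$K(R\|p^m)\le\kappa A,\qquad K(R\|M)\le\kappa B,\qquad P\{g\notin\mathcal Q(\varepsilon,\eta)\}\le\frac{176(A+B)}{\varepsilon^2\eta^2n}.$$

In the following problems no test improves on the slopes obtained in this way.

**Theorem 2.4.**

a) Let $p=(p_1,\dots,p_N)$, $S=\sum p_i^{2/3}$ and $\mathcal Q=\{q:\sum|q_i-p_i|\ge\delta\}$. If $\delta=o(S\min_ip_i^{1/3})$ and $S^{3/2}\ll n\delta^2\ll S^3$, then the exact slope is
$$D=\frac{n^2\delta^4}{4S^3}.$$

b) Let $p$ be uniform on $N$ cells and fix $C_0>1$. Let $\mathcal Q$ consist of all $q$ with $N^{-1}\sum(Nq_i-1)^2\ge\delta^2$ and $\max_i|Nq_i-1|\le C_0\delta$. If $\delta\to0$, $n\lambda\delta^4\to\infty$ and $\lambda\delta^2\to0$, then the exact slope is $n\lambda\delta^4/4$.

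c) Let $p\equiv1$ on $[0,1]$ and fix $s>1/2$. Let $\psi_{2h-1}(x)=\sqrt2\cos2\pi hx$, $\psi_{2h}(x)=\sqrt2\sin2\pi hx$ and $h_j=\lceil j/2\rceil$. Let $\mathcal Q$ consist of the densities $1+\sum\theta_j\psi_j$ with $\sum h_j^{2s}\theta_j^2\le1$ and $\sum\theta_j^2\ge\delta^2$. If $n^{-2s/(4s+1)}\ll\delta\ll n^{-s/(2s+1)}$, then the exact slope is
$$D=\frac{2s+1}{4(4s+1)^{1+1/(2s)}}\,n^2\delta^{4+1/s}.$$

Mirakhmedov (2016, Remark 2.4) points to an equivalence of the $\alpha$- and $\beta$-slopes of symmetric tests. The slopes in Definition 2.1 have this symmetry. It can break down for a composite hypothesis $\mathcal P$, where $\alpha=\sup_{p\in\mathcal P}E_p\varphi$. For a constant $c$ write $\bar y=\max(-c,\min(y,c))$.

**Theorem 2.5.**

a) Let $2\le m=o(n)$ and $k=o(\eta^2n)$. Suppose that (2.4) holds uniformly over $\mathcal P$, that $E|\zeta_0|<\infty$, and that (2.5) holds with $\varepsilon=0$. Fix $x>E\zeta_0$, $0<b<I_1(x)$ and a sufficiently large $c$. Let $U$ be the average of $\bar T$ over all ordered subsamples of size $m$. Then the test rejecting when $U>x$ has $\alpha\to0$, and $\beta\le e^{-kb}$ for large $n$.

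b) There are $\mathcal P,\mathcal Q,T$ satisfying these assumptions, with $\zeta_0\sim N(0,1)$ and $\zeta_1\sim N(1,1)$, for which all tests with $\beta$ bounded away from 1 have $-\log\alpha=O(\sqrt k\log k)$.

**Remark 2.1.** For alternatives $(1+\delta l)p$ with bounded $l$ of unit norm and $\delta\to0$, the Neyman–Pearson slope is of order $n\delta^2$, and no test can exceed it. In applications we take $\eta=\varepsilon\delta$ with $\varepsilon\to0$ slowly. Condition (2.3) then admits every slope that is $o(n\delta^2)$. In Theorem 2.4 b) this is the zone $\delta=o(\lambda^{-1/2})$ of Mirakhmedov (2016). In c) it runs from the minimax rate of testing to the minimax rate of estimation.

**Remark 2.2.** The tests in Theorems 2.1, 2.2 and 2.4 depend on $\mathcal Q$ and are not given in closed form. The example of $\chi^2_N$ shows that the original statistic, recomputed from all $n$ observations, need not attain the slope.

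**Remark 2.3.** Under the assumptions of Theorem 2.4 a), the sample size needed for errors $\alpha,\beta\to0$ is
$$n=(2+o(1))\,\|p\|_{2/3}\,\delta^{-2}\Big(\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}\Big),$$
where $\|p\|_{2/3}=S^{3/2}$. This quasinorm and the weights $p_i^{-2/3}$ used below come from Valiant and Valiant (2017). For uniform $p$ and $N\ge C\log n$, attainability is due to Gupta and Price (2022). The weights in part c) are those of Ermakov (1990).

## 3. Proofs

The first lemma is a finite de Finetti theorem. Its proof conditions on a random number of coordinates, an idea found in Montanari (2008), Raghavendra and Tan (2012) and Berta, Gavalakis and Kontoyiannis (2024). Entropy bounds of order $(m/n)^2$ for mean field systems appear in Lacker (2023). We choose the distribution of the random number so that no constant is lost.

Put $t=n-m+1$ and $w_i=2(t-i)_+/(t(t+1))$ for $i\ge0$. Let $\tau$ be independent of everything else, with $P\{\tau=i\}=w_i$. For a vector $X=(X_1,\dots,X_n)$ set
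$$W=(\tau,X_1,\dots,X_\tau),\qquad Y=(X_{\tau+1},\dots,X_{\tau+m}).$$
We write $\mathcal L$ for the law of a random variable.

**Lemma 3.1.** Let $2\le m\le n/2$, and let $X$ be exchangeable with $K(\mathcal L(X)\|q^n)=L<\infty$. Let $r$ be the conditional density of $Y_1$ given $W$. Then
$$EK(\mathcal L(Y|W)\|r^m)\le\kappa L,\qquad EH^2(r,q)\le4L/n.$$

**Proof.** Let $r_i$ be the conditional density of $X_{i+1}$ given $X_1,\dots,X_i$, and put $\gamma_i=EK(r_i\|q)\ge0$. By the chain rule, $\sum_{i=0}^{n-1}\gamma_i=L$. Hence
$$EH^2(r,q)\le\sum w_i\gamma_i\le w_0L\le4L/n.$$

By exchangeability, each later coordinate has conditional density $r_i$ given $X_1,\dots,X_i$. Therefore
$$E\big[K(\mathcal L(Y|W)\|r^m)\,\big|\,\tau=i\big]=E\big[K(\mathcal L(Y|W)\|q^m)\,\big|\,\tau=i\big]-m\gamma_i=\sum_{j=0}^{m-1}(\gamma_{i+j}-\gamma_i).$$
For each $j$,
$$\sum_{i=0}^{t-1}w_i(\gamma_{i+j}-\gamma_i)\le\sum_{i=j}^{n-1}(w_{i-j}-w_i)\gamma_i\le\frac{2jL}{t(t+1)}.$$
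Summing over $j$ gives $\kappa L$. ∎

Under the hypothesis, Lemma 3.1 yields a density $r$ close to $p$, but we need $p$ itself. The next lemma corrects $r$ exactly while moving the alternatives very little.

**Lemma 3.2.** For densities $r,p$ and $0<\varepsilon\le1/2$ there is a Markov kernel $\Pi$, depending measurably on $r$, such that $r\Pi=p$ and
$$EH^2\big(f\Pi,(1-\varepsilon)f+\varepsilon p\big)\le22\,\varepsilon^{-2}H^2(r,p)$$
for every random density $f$ with $Ef=r$.

**Proof.** Put $\rho=1-\varepsilon$, $h=H(r,p)$ and
$$a=\min(1,\rho p/r),\qquad z=\int(\rho p-r)_+,\qquad \nu=\frac{\varepsilon p+(\rho p-r)_+}{\varepsilon+z},$$
with $a=1$ where $r=0$. The kernel keeps a point $x$ with probability $a(x)$, and otherwise replaces it by a draw from $\nu$. Since $ra=\min(r,\rho p)$ and $\int r(1-a)=\varepsilon+z$, we have $r\Pi=p$.

On $\{r<\rho p\}$ we have $\sqrt p-\sqrt r\ge\varepsilon\sqrt p/2$ and $r(a-\rho)^2\le\varepsilon^2p$. On $\{r\ge\rho p,\ r>0\}$,
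$$r(a-\rho)^2=(\sqrt p-\sqrt r)^2\big(\rho+\rho\sqrt{p/r}\big)^2\le4(\sqrt p-\sqrt r)^2.$$
It follows that
$$z\le4h^2/\varepsilon^2,\qquad\int r(a-\rho)^2\le4h^2. \tag{3.1}$$

Put $v=\int f(a-\rho)^2$ and $b=\int f(1-a)$. Then $f\Pi=fa+b\nu$ and $(b-\varepsilon)^2\le v$. Also $H^2(\nu,p)\le\|\nu-p\|_1\le2z/\varepsilon$. Subadditivity of $H^2$ and the triangle inequality give
$$H^2(f\Pi,\rho f+\varepsilon p)\le H^2(fa,\rho f)+2(\sqrt b-\sqrt\varepsilon)^2+2\varepsilon H^2(\nu,p)\le2v+\frac{2v}\varepsilon+4z.$$
Since $v$ is linear in $f$, (3.1) gives $Ev\le4h^2$. The lemma follows. ∎

**Proof of Theorem 2.3.** By Assertion A2 there is a finite mixture $M_n=\sum\pi_jq_j^n$, with $q_j\in\mathcal Q$, such that $\int\min(e^Ap^n,e^BM_n)>1$. Normalize this minimum to a density $F$. Then $F$ is symmetric, $F\le e^Ap^n$ and $F\le e^BM_n$.

Draw $X$ from $F$. Given $X=x$, set $Q=q_j$ with probability $\pi_jq_j^n(x)/M_n(x)$. The vector $X$ is exchangeable, both unconditionally and given $Q$. The joint density of $(Q,X)$ is at most $e^B\pi_jq_j^n(x)$, so the chain rule gives
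$$K(\mathcal L(X)\|p^n)\le A,\qquad EK(\mathcal L(X|Q)\|Q^n)\le B.$$

Let $r$ be the conditional density of $Y_1$ given $W$, and $f$ its conditional density given $(W,Q)$. Then $E(f|W)=r$. Apply Lemma 3.1 once unconditionally and once given $Q$, with the same $\tau$:
$$EK(\mathcal L(Y|W)\|r^m)\le\kappa A,\qquad EK(\mathcal L(Y|W,Q)\|f^m)\le\kappa B, \tag{3.2}$$
$$EH^2(r,p)\le4A/n,\qquad EH^2(f,Q)\le4B/n. \tag{3.3}$$

Let $\Pi$ be the kernel of Lemma 3.2 for $r$. It depends on $W$ only. Apply it independently to the coordinates of $Y$, let $R$ be the unconditional law of the result, and put $g=f\Pi$. This operation sends $r^m$ to $p^m$ and $f^m$ to $g^m$. By data processing and joint convexity of $K$, (3.2) gives $K(R\|p^m)\le\kappa A$ and $K(R\|M)\le\kappa B$.

Finally, apply Lemma 3.2 conditionally on $W$ and use (3.3):
$$EH^2\big(g,(1-\varepsilon)Q+\varepsilon p\big)\le\frac{44}{\varepsilon^2}EH^2(r,p)+2EH^2(f,Q)\le\frac{176(A+B)}{\varepsilon^2n}.$$
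Markov's inequality completes the proof. ∎

Below we use that $\kappa k\to1$ when $m=o(n)$.

**Proof of Theorem 2.1.** By the definition of $I_0,I_1$ and dominated convergence, there are $t_0,t_1>0$ such that, for all large $c$,
$$a+\log Ee^{t_0\bar\zeta_0}<t_0x,\qquad b+\log Ee^{-t_1\bar\zeta_1}<-t_1x. \tag{3.4}$$
Fix such a $c$. Suppose that the required test does not exist along a subsequence. Theorem 2.3 with $A=ka$ and $B=kb$ gives
$$K(R\|p^m)\le a+o(1),\qquad K(R\|M)\le b+o(1),\qquad P\{g\notin\mathcal Q(\varepsilon,\eta)\}\to0.$$
Integration by parts, Fatou's lemma, (2.4) and (2.5) show that
$$\limsup E_0e^{t_0\bar T}\le Ee^{t_0\bar\zeta_0},\qquad\limsup E_Me^{-t_1\bar T}\le Ee^{-t_1\bar\zeta_1}.$$
By (A.1) and (3.4), the first inequality gives $\limsup E_R\bar T<x$ and the second gives $\liminf E_R\bar T>x$. This is a contradiction.

In the normal case take $x=ud$. Then $I_0(x)=u^2d^2/2$ and $I_1(x)=(1-u)^2d^2/2$. Let $a$ and $b$ increase slowly to these values. ∎

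**Proof of Theorem 2.2.** Put $D=kd^2/2$ and fix $u,\rho\in(0,1)$. It suffices to find, for all large $n$, a test with exponents $A=\rho u^2D$ and $B=\rho(1-u)^2D$. Suppose that there is none along a subsequence, and take $R,M$ from Theorem 2.3. The assumptions on $E_gT$ give $E_MT\ge(1-o(1))d$. Also $H(M,p^m)\le\sqrt{\kappa A}+\sqrt{\kappa B}=O(d)$, so
$$(E_MT^2)^{1/2}\le1+\|T\|_\infty H(M,p^m)=1+o(1).$$

We have $e^y-1-y\le y^2e^{|y|}/2$ and $d\|T\|_\infty\to0$. Hence, under both $p^m$ and $M$,
$$\log Ee^{t(T-ET)}\le(1+o(1))t^2/2\qquad\text{for }|t|\le d.$$
Apply (A.1) with $t=ud$ under $p^m$, and with $t=-(1-u)d$ under $M$:
$$E_RT\le\tfrac12(1+\rho+o(1))\,ud,\qquad E_MT-E_RT\le\tfrac12(1+\rho+o(1))(1-u)d.$$
The sum of these inequalities contradicts $E_MT\ge(1-o(1))d$. ∎

For the converse parts of Theorem 2.4 we use priors with independent random signs, as in Ingster and Suslina (2003), and the following change of measure.

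**Lemma 3.3.** Let $P,M$ be sequences of laws and let $D\to\infty$. Suppose that for each $u\in[0,1]$ there are laws $R_u$, with $R_0=P$ and $R_1=M$, such that in $R_u$-probability
$$\log\frac{dR_u}{dP}\le(u^2+o(1))D,\qquad\log\frac{dR_u}{dM}\le((1-u)^2+o(1))D.$$
Then (2.1) holds for all tests of $P$ against $M$ whose errors are bounded away from 1.

**Proof.** Otherwise, along a subsequence, $(-D^{-1}\log\alpha)^{1/2}\to a$ and $(-D^{-1}\log\beta)^{1/2}\to b$, where $a,b\in[0,\infty]$ and $a+b>1$. If $u<a$, the $R_u$-probability of rejection is at most $\alpha e^{(u^2+o(1))D}+o(1)\to0$. Likewise, if $1-u<b$, the $R_u$-probability of acceptance tends to zero. When $a,b>0$, some $u$ satisfies both conditions, which is impossible. When $b=0$, the choice $u=1$ gives $\beta\to1$. When $a=0$, the choice $u=0$ gives $\alpha\to1$. ∎

**Proof of Theorem 2.4.** *Attainability.* In all three cases $1\ll D\ll n\delta^2$. Take $m=2$ and $\eta=\varepsilon\delta$, with $\varepsilon\to0$ so slowly that $D\ll\varepsilon^4n\delta^2$. We check the conditions of Theorem 2.2. The slope it gives is $n^2d^2/4$.

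In case a) put
$$T(x,y)=S^{-1/2}\sum_ip_i^{-2/3}(\mathbf 1\{x=i\}-p_i)(\mathbf 1\{y=i\}-p_i).$$
This is the kernel $S^{-1/2}p_x^{-2/3}\mathbf 1\{x=y\}$ centred in both arguments. Hence $E_0T=0$, $E_0T^2\le1$ and $\|T\|_\infty\le2S^{-1/2}\max p_i^{-2/3}$. By the Cauchy–Schwarz inequality,
$$E_gT=S^{-1/2}\sum p_i^{-2/3}(g_i-p_i)^2\ge S^{-3/2}\|g-p\|_1^2.$$
On $\mathcal Q(\varepsilon,\eta)$ we have $\|g-p\|_1\ge(1-3\varepsilon)\delta$. So we may take $d=(1-3\varepsilon)^2\delta^2S^{-3/2}$, and $d\|T\|_\infty\to0$ by the assumption on $\min p_i$.

In case b) use the same $T$, with $S=N^{1/3}$. Then $E_gT=N^{-1/2}\|Ng-1\|^2$, the norm being that of $L_2(p)$. Let $g$ and $q$ be related as in (2.2), and put $l=Nq-1$. Then
$$\|Ng-1\|\ge\sum g_il_i/\|l\|\ge(1-\varepsilon)\|l\|-2\eta C_0\delta/\|l\|\ge(1-o(1))\delta.$$
So $d\sim\delta^2N^{-1/2}$ is admissible.

In case c) put
$$J=\big((4s+1)\delta^{-2}\big)^{1/(2s)},\qquad\omega_j=\big(1-(h_j/J)^{2s}\big)_+,\qquad V=\sum\omega_j^2\sim\frac{16s^2J}{(2s+1)(4s+1)}.$$
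Let $T(x,y)=V^{-1/2}\sum\omega_j\psi_j(x)\psi_j(y)$. Then $E_0T=0$, $E_0T^2=1$ and $E_gT=V^{-1/2}|g|_\omega^2$, where $|g|_\omega^2=\sum\omega_j(\int g\psi_j)^2$. For $q\in\mathcal Q$,
$$|q|_\omega^2\ge\delta^2-J^{-2s}=\frac{4s}{4s+1}\delta^2.$$
Since $s>1/2$, we have $\sum|\theta_j|\le C$ and $q\le C$. The function $\phi=\sum\omega_j\theta_j\psi_j/|q|_\omega$ therefore satisfies $\|\phi\|_2\le1$ and $\|\phi\|_\infty\le C/\delta$. Let $q_\varepsilon=(1-\varepsilon)q+\varepsilon$ and $H(g,q_\varepsilon)\le\eta$. Writing $g-q_\varepsilon=2\sqrt{q_\varepsilon}(\sqrt g-\sqrt{q_\varepsilon})+(\sqrt g-\sqrt{q_\varepsilon})^2$, we get
$$|g|_\omega\ge\int\phi g\ge(1-\varepsilon)|q|_\omega-C\eta-C\eta^2/\delta\ge(1-C\varepsilon)|q|_\omega.$$
So we may take $d\sim4s\delta^2/((4s+1)\sqrt V)$. Then $d\|T\|_\infty=O(\delta^2)\to0$ and $n^2d^2/4\sim D$.

*Converse in cases* a) *and* b). Note that $\delta\to0$, because $S\min p_i^{1/3}\le1$. Put $b=(n\delta^2/S^3)^{1/2}\to0$. Call a cell light if $n\delta^2p_i^{1/3}\le bS^2$. Every other cell has $p_i^{2/3}\le bSp_i$, so the light cells contribute $(1-o(1))S$ to the sum $S$.

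Fix a small $\gamma>0$. Put $x_i=(1+\gamma)\delta p_i^{-1/3}/S$ for light cells and $x_i=0$ for the others. Put $\lambda_i=(1+\gamma)np_i$ and $t_i=\lambda_ix_i^2$. Then
$$\max x_i\to0,\quad\max t_i\to0,\quad\sum p_ix_i\sim(1+\gamma)\delta,\quad D':=\tfrac14\sum t_i^2\sim(1+\gamma)^6D.$$
Let $P$ be the law of independent Poisson counts $\xi_i$ with means $\lambda_i$. Let $M$ be their law when the means are $\lambda_i(1+\sigma_ix_i)$, with independent uniform signs $\sigma_i$.

Given $\sigma$, the counts come from a sample of Poisson size with cell probabilities $q_i=p_i(1+\sigma_ix_i)/(1+\Delta)$, where $\Delta=\sum\sigma_ip_ix_i$. If $|\Delta|\le\gamma\delta/2$, then $\|q-p\|_1\ge\sum p_ix_i-|\Delta|\ge\delta$. For uniform $p$ we then also have $\max|Nq_i-1|\le C_0\delta$, provided $\gamma$ is small. So $q\in\mathcal Q$ in both cases.

Since $\sum p_i^2x_i^2\le\delta^2b^2/D$, Assertion A3 gives
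$$P\{|\Delta|>\gamma\delta/2\}\le2\exp\{-\gamma^2D/(8b^2)\}.$$
The probability that the sample size is below $n$ is exponentially small in $n$, and $D=o(n)$. Both probabilities are $o(e^{-CD})$ for every $C$. Applying a given test to the first $n$ observations thus yields a test of $P$ against $M$ whose errors exceed $\alpha,\beta$ by at most such terms. It remains to verify the assumptions of Lemma 3.3 with $D'$, and then let $\gamma\to0$.

We have $L=dM/dP=\prod L_i$, where $L_i=\frac12\sum_\pm(1\pm x_i)^{\xi_i}e^{\mp\lambda_ix_i}$. For $j\le4$, the moment $E_PL_i^j$ is the average, over signs $e_1,\dots,e_j$, of
$$\exp\Big\{\lambda_i\Big(\prod_h(1+e_hx_i)-1-x_i\sum_he_h\Big)\Big\}.$$
The exponent is $O(t_i)$, has mean zero, and has mean square $\binom j2t_i^2(1+O(x_i^2))$. Hence $E_PL_i^j=1+\binom j2t_i^2/2+o(t_i^2)$, uniformly over light cells. This gives
$$E_P(L_i-1)^2\sim t_i^2/2,\qquad E_P(L_i-1)^4=o(t_i^2),\qquad E_P|L_i-1|^3=o(t_i^2).$$
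Further, $L_i\ge(1-x_i^2)^{\xi_i/2}\ge e^{-x_i^2\xi_i}$. So $L_i<1/2$ forces $x_i^2\xi_i>\log2$, and
$$E_P[L_i^{-1};L_i<1/2]\le Cx_i^6E_P\big[\xi_i(\xi_i-1)(\xi_i-2)e^{x_i^2\xi_i}\big]=O(t_i^3).$$
Taylor's formula now gives, for each fixed $v\in[-1,2]$,
$$\log E_PL^v=(v(v-1)+o(1))D'.$$

Define $dR_u=L^u\,dP/E_PL^u$. For fixed $|h|\le1$ we get $\log E_{R_u}L^h=(h(2u-1)+h^2+o(1))D'$. By Markov's inequality, $(\log L)/D'\to2u-1$ in $R_u$-probability. The two log-densities in Lemma 3.3 are therefore $(u^2+o(1))D'$ and $((1-u)^2+o(1))D'$, as required.

*Converse in case* c). Fix a small $\gamma>0$. Choose $\theta_j\ge0$ with $\theta_j^2$ proportional to $\big(1-(h_j/((1-\gamma)J))^{2s}\big)_+$ and $\sum\theta_j^2=\delta^2$. Only the indices with $\theta_j>0$ are used below. We have $\sum h_j^{2s}\theta_j^2\to(1-\gamma)^{2s}<1$ and
$$D':=\tfrac14n^2\sum\theta_j^4\sim D/(1-\gamma).$$
The assumptions on $s$ and $\delta$ imply
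$$\sum\theta_j\to0,\qquad n\max\theta_j^2\to0,\qquad 1\ll J\ll n^{2/3}. \tag{3.5}$$
Also $\sum\theta_j^2\psi_j^2\equiv\delta^2$, because the sine and cosine of each frequency have equal weights.

For $v\in[0,1]$ let $M_v$ be the mixture of $(1+l_\sigma)^n$ over uniform signs, where $l_\sigma=\sqrt v\sum\sigma_j\theta_j\psi_j$. Let $L_v$ be its density. Then $M_0$ is the null law and $M_1$ is a mixture over $\mathcal Q$. We claim that, for fixed $u,v\in[0,1]$,
$$K(M_u\|M_0)\le(u^2+o(1))D', \tag{3.6}$$
$$\log L_v\ge(2uv-v^2-o(1))D'\quad\text{in }M_u\text{-probability}. \tag{3.7}$$
The negative part of $\log L_u$ has $M_u$-expectation at most 1. So (3.6), together with (3.7) for $v=u$, implies $(\log L_u)/D'\to u^2$ in probability. Then (3.7) for $v=1$ gives $\log(L_u/L_1)\le((1-u)^2+o(1))D'$. Lemma 3.3 applies with $R_u=M_u$, and we let $\gamma\to0$.

To prove (3.6), let $\hat\sigma_{ij}=E(\sigma_j|X_1,\dots,X_i)$ under $M_u$. The conditional density of $X_{i+1}$ is $1+\sqrt u\sum_j\hat\sigma_{ij}\theta_j\psi_j$, which is uniformly $1+o(1)$. Its relative entropy with respect to $p$ is therefore $(\frac12+o(1))u\sum_j\theta_j^2\hat\sigma_{ij}^2$. Conditioning also on the other signs can only increase $E\hat\sigma_{ij}^2$. Let $q_\pm$ be the two possible densities given those signs. Then
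$$E\hat\sigma_{ij}^2\le E\int\frac{(q_+^i-q_-^i)^2}{2(q_+^i+q_-^i)}\le EH^2(q_+^i,q_-^i)\le i\,EH^2(q_+,q_-)=(1+o(1))\,iu\theta_j^2.$$
Summing over $i<n$ gives (3.6).

To prove (3.7), condition on the signs that generate the sample. The $X_i$ are then independent, their density is uniformly $1+o(1)$, and $E\psi_j(X_1)=\pm\sqrt u\,\theta_j$. All estimates below are uniform in these signs. Put $Z_j=\sum_i\psi_j(X_i)$. Let $E'$ denote the average over independent signs $\sigma_j$ with means $\tanh(\sqrt v\,\theta_jZ_j)$. Use Jensen's inequality and the bound $\log(1+y)\ge y-y^2/2+y^3/3-y^4$, valid for $|y|\le1/2$. This gives
$$\log L_v\ge\sum_j\log\cosh(\sqrt v\,\theta_jZ_j)+\sum_iE'\big[-\tfrac12l_\sigma^2+\tfrac13l_\sigma^3-l_\sigma^4\big](X_i). \tag{3.8}$$

Put $c_j=\sqrt v\,\theta_jE'\sigma_j$, $\ell=\sum c_j\psi_j$ and $y=\sum c_j^2\psi_j^2$. Since $|c_j|\le\theta_j^2|Z_j|$ and $EZ_j^2=O(n)$, we have $n\sum c_j^2=O_P(D')$. By (3.5) and Assertion A4, the empirical Gram matrix of the $\psi_j$ tends to the identity in operator norm, in probability. Hence $\sum_i\ell^2(X_i)$ and $\sum_iy(X_i)$ both equal $n\sum c_j^2+o_P(D')$. Independence of the signs gives
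$$E'l_\sigma^2=\ell^2+v\delta^2-y,\qquad E'l_\sigma^4\le C(\ell^4+\delta^4),$$
$$E'l_\sigma^3=\ell^3+3\ell(v\delta^2-y)+O\Big(\sum\theta_j^4|Z_j|\Big).$$
Here $\|\ell\|_\infty\to0$ and $\sum_i\ell(X_i)=\sum c_jZ_j\ge0$. Moreover $n\sum\theta_j^4|Z_j|=o_P(D')$ and $n\delta^4=O(D'J/n)=o(D')$. So the second sum in (3.8) is at least $-nv\delta^2/2-o_P(D')$. Since $\log\cosh z\ge z^2/2-z^4/12$, we obtain
$$\log L_v\ge\frac v2\Big(\sum\theta_j^2Z_j^2-n\delta^2\Big)-\frac{v^2}{12}\sum\theta_j^4Z_j^4-o_P(D').$$

The expression in brackets equals $\sum_{i\ne i'}\sum_j\theta_j^2\psi_j(X_i)\psi_j(X_{i'})$. Its mean is $(4u+o(1))D'$, and its variance is $O(n^2\sum\theta_j^4+n^3\sum\theta_j^6)=O(D')$. For $j\ne j'$ the pair $(Z_j,Z_{j'})/\sqrt n$ is asymptotically standard normal. Its moments converge uniformly in $j,j'$, since the summands are bounded. As $\max\theta_j^4=o(\sum\theta_j^4)$, Chebyshev's inequality gives $\sum\theta_j^4Z_j^4=(12+o_P(1))D'$. This proves (3.7). ∎

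**Proof of Theorem 2.5.** a) Choose $c$ so large that $E\bar\zeta_0<x$ and the second inequality in (3.4) holds. Uniformly over $\mathcal P$ we have $EU\le E\bar\zeta_0+o(1)$, and $\operatorname{Var}U\le c^2m/n$ by Assertion A3. Hence $\alpha\to0$.

Suppose that $P_q\{U\le x\}>e^{-kb}$ for some $q\in\mathcal Q$, along a subsequence. Let $X$ have the law $q^n$ conditioned on $\{U\le x\}$. It is exchangeable, and its relative entropy with respect to $q^n$ is below $kb$. Its $m$-dimensional marginal $R$ satisfies $E_R\bar T=EU(X)\le x$. Take $r$ from Lemma 3.1 and put $M=Er^m$. Then $K(R\|M)\le b+o(1)$ and $P\{H(r,q)>\eta\}\to0$. As in the proof of Theorem 2.1, this gives $\liminf E_R\bar T>x$, a contradiction.

b) Each null distribution will occasionally reveal its own name, in the spirit of the proofs of proximity of Chiesa and Gur (2018). Let $m\sim n^{2/3}$ be even, so that $k\sim m$. Put $\gamma=(\log m)/m$ and $\eta=1/6$. The sample space consists of the pairs $(i,j)$ with $1\le i\le n^3$ and $j\in\{0,1\}$, together with the words $z\in\{0,1\}^{n^3}$. The distribution $p_z$ gives mass $\gamma$ to the word $z$ and spreads the rest uniformly over the pairs $(i,z_i)$. Let $\mathcal P$ consist of all $p_z$, and let $\mathcal Q=\{q\}$, where $q$ is uniform on all pairs.

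Put $T=-m$ if the first half of the $m$ observations contains a word and, for the first such word $z$, the second half lies in the support of $p_z$. Otherwise put $T=m$. Under any $p_z$ we have $P\{T=m\}=(1-\gamma)^{m/2}\to0$. If $H(g,q)\le\eta$, then $g$ gives each support mass at most $2/3$, so $P_g\{T=-m\}\le(2/3)^{m/2}$. Thus the assumptions of a) hold.

The average of $p_z^n$ over $z$ equals $(1-\gamma)^nq^n$ on samples of pairs with distinct first coordinates. These samples have $q^n$-probability at least $1-1/n$. Hence every test satisfies
$$\alpha\ge(1-\gamma)^n(1-\beta-1/n).$$
Finally, $n\gamma=O(\sqrt k\log k)$. ∎

## Appendix

**Assertion A1.** Relative entropy satisfies the chain rule, is jointly convex, and does not increase under Markov kernels. For bounded $\phi$,
$$E_R\phi\le K(R\|M)+\log E_Me^{\phi}. \tag{A.1}$$
For probability densities,
$$H^2(f,g)\le K(f\|g),\qquad H^2(f,g)\le\|f-g\|_1\le2H(f,g),\qquad H^2(f^i,g^i)\le iH^2(f,g).$$
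For nonnegative functions, $H^2(f_1+f_2,g_1+g_2)\le H^2(f_1,g_1)+H^2(f_2,g_2)$.

These facts are standard; see Polyanskiy and Wu (2025).

**Assertion A2.** If no test has $\alpha\le e^{-A}$ and $\beta\le e^{-B}$, then some finite mixture $M_n$ of the densities $q^n$, $q\in\mathcal Q$, satisfies $\int\min(e^Ap^n,e^BM_n)>1$.

Indeed, the tests with $\alpha\le e^{-A}$ form a convex weak* compact set, on which each $E_q\varphi$ is continuous. So already for some finite subfamily of $\mathcal Q$ none of them has all second kind errors at most $e^{-B}$. The separation theorem gives a mixture $M_n$ over this subfamily with $\int(1-\varphi)M_n>e^{-B}$ whenever $E_0\varphi\le e^{-A}$. Hence $e^AE_0\varphi+e^B\int(1-\varphi)M_n>1$ for every test $\varphi$. Take $\varphi=\mathbf 1\{e^BM_n>e^Ap^n\}$.

**Assertion A3** (Hoeffding, 1948, 1963). A $U$-statistic of order $m$ in $n$ independent identically distributed observations, with kernel bounded by $c$, has variance at most $c^2m/n$. For independent uniform signs $\sigma_i$ and $y>0$,
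$$P\Big\{\Big|\sum\sigma_ia_i\Big|>y\Big\}\le2\exp\Big\{-y^2\Big/\Big(2\sum a_i^2\Big)\Big\}.$$

**Assertion A4.** Let $v_1,\dots,v_n$ be independent identically distributed vectors in $\mathbb R^J$ with $|v_1|^2\le b$ and $\|Ev_1v_1^{\top}\|\le2$. There is an absolute constant $c_0>0$ such that, for $0<y\le1$,
$$P\Big\{\Big\|n^{-1}\sum v_iv_i^{\top}-Ev_1v_1^{\top}\Big\|>y\Big\}\le2J\exp\{-c_0ny^2/b\}.$$

This is a case of the matrix Bernstein inequality; see Tropp (2012).
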